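# Learning the Switching Rate in Polylogarithmic Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-share algorithm combines the advice of $K$ experts in $O(K)$ time per round, but its loss depends on a switching rate that must be chosen in advance. Bayesian averaging over this rate comes within $\frac12\ln T+\ln 2$ of the best rate in hindsight on $T$ outcomes, which is optimal up to an additive constant. The fastest known methods with regret $\frac12\ln T+O(1)$ run about $\sqrt T$ copies of fixed share.

We reduce this overhead to a polylogarithmic one. Our deterministic algorithm loses at most $\varepsilon$ more than the Bayesian average, on every sequence and at every time. For fixed $\varepsilon$ it takes amortised time $O(K\log^3T+\log^7T)$ per round and stores $O(K\log^3T)$ numbers. It also learns the reset rate of an arbitrary finite hidden Markov model. The guarantee is necessarily one-sided: approximating the Bayesian loss from both sides requires memory $\Omega(\sqrt T)$, even for four experts.

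## 1 Introduction

In *prediction with expert advice*, a learner predicts outcomes $x_1,x_2,\ldots$ by mixing the forecasts of $K$ experts. We use logarithmic loss and make no assumptions about the data. The learner's *regret* with respect to another strategy is the amount by which its cumulative loss exceeds the loss of that strategy.

### 1.1 The Switching Rate

When different experts are good at different times, a standard choice is the *fixed-share* algorithm $\mathrm{FS}[\alpha]$ of Herbster and Warmuth (1998). After each round it redistributes a fraction $\alpha$ of its weight according to a prior on the experts. The best *switching rate* $\alpha$ depends on the data, so we would like small regret with respect to all the algorithms $\mathrm{FS}[\alpha]$ at once. The reference is their actual loss, which can be much smaller than the usual bound in terms of a single sequence of experts.

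**Example: Visible Switches.** Take two experts with equal prior weights, one certain that the next bit is 0 and the other certain that it is 1. Then $\mathrm{FS}[\alpha]$ predicts a change of bit with probability $\alpha/2$. Learning $\alpha$ is therefore at least as hard as learning a Bernoulli parameter in $[0,\frac12]$, and worst-case regret $\frac12\ln T-O(1)$ is unavoidable (Rissanen, 1996). Any schedule of rates fixed in advance has linear regret on the constant sequence or on the alternating sequence.

In this example we could simply count the switches. In general they are hidden, and different rates give different explanations of the same data.

### 1.2 The Cost of Learning the Rate

**Integrating Is Slow.** The *switching method* (SM) of Volf and Willems (1998) averages fixed share over Jeffreys' prior on $\alpha$. Its regret is at most $\frac12\ln T+\ln2$. It keeps a weight for every expert and every possible number of switches, so round $T$ takes $O(KT)$ time.

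**Discretising Stops Near $\sqrt T$.** Monteleoni and Jaakkola (2003) replace the integral by a grid of $O(\sqrt T)$ rates. De Rooij and Van Erven (2009) give an explicit grid and show how to refine it online; see also Koolen and De Rooij (2013). To our knowledge, the resulting $O(K\sqrt T)$ time per round has not been improved. A better grid will not help much. In the example, missing a moderate rate by $\delta$ costs order $T\delta^2$, so a mixture over a fixed grid needs $\Omega(\sqrt{T/\log T})$ rates for logarithmic regret.

This leaves the question whether every algorithm that learns the rate optimally must be polynomially slower than fixed share.

### 1.3 Dominating the Switching Method

**Main Result: Polylogarithmic Overhead.** The answer is no. Theorem 1 gives an algorithm with polylogarithmic overhead in time and memory whose loss never exceeds that of SM by more than $\varepsilon$. It does not need to know the horizon, and it needs no bound on the experts' losses or on their prior weights.

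**Betting Against Our Own Approximation.** We treat many nearby rates together by writing the weights as polynomials in $\alpha$. Low degree suffices if fixed share forgets its distant past and if recent switches are few. Both conditions are likely to hold for data drawn from the model, but an adversary can violate them.

We therefore add two very small side bets, one against each condition. If a condition fails, the corresponding bet earns enough to cover the approximation error. The bets do not depend on the precise rate, so their winnings also make the weights smooth in $\alpha$ again. On such data we may predict much better than SM. Theorem 2 shows that this freedom is needed.

**Related Techniques.** Polynomial summaries of a parameter posterior are used by Erol et al. (2013) and Huggins et al. (2017). Han and Marcus (2006) derive analytic dependence on the parameters of a hidden Markov model from forgetting, under positivity conditions. Boyen and Koller (1998) use forgetting to bound the expected error of approximate filtering, and Kim and Mehta (2024) study forgetting through the decay of a variance. Proving loss bounds with a supermartingale is also standard (Chernov et al., 2010). Our contribution is to include the error terms in the prediction weights, which turns forgetting on average into a guarantee for every sequence.

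### 1.4 Overview

Section 2 defines the setting. Section 3 handles a narrow window of rates over a block of rounds. Section 4 assembles the windows and blocks into an algorithm and proves its guarantees. Section 5 gives the memory lower bound.

## 2 Preliminaries: Fixed Share and the Switching Method

In round $t$ the learner chooses a probability vector $\hat w_t$ on $\{1,\ldots,K\}$. It then sees the probability or density $p_t(i)\ge0$ that each expert $i$ gave to $x_t$, and suffers loss $-\ln\sum_i\hat w_t(i)p_t(i)$.

We write $D_t=\operatorname{diag}(p_t)$. For a vector $v$, the sum of its entries is $|v|$. Inequalities between vectors or matrices are entrywise. Running time counts arithmetic operations, comparisons, exponentials and logarithms on real numbers.

**Fixed Share.** Let $w$ be a probability vector and $A$ a column-stochastic matrix. Define
$$
M_\alpha=(1-\alpha)A+\alpha\,w\mathbf 1^{\mathsf T},\qquad f_1^\alpha=w,\qquad f^\alpha_{t+1}=M_\alpha D_tf^\alpha_t .
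$$
The strategy $\mathrm{FS}[\alpha]$ predicts with $f_t^\alpha/|f_t^\alpha|$. Since $M_\alpha$ preserves sums, its loss on $t$ rounds is $-\ln P_\alpha(x_{1:t})$, where $P_\alpha(x_{1:t})=|f^\alpha_{t+1}|$. We assume $P_{1/2}(x_{1:t})>0$, because otherwise every rate has infinite loss.

Ordinary fixed share has $A=\mathbf I$. A general $A$ gives a hidden Markov model with $K$ states that is reset at rate $\alpha$. Our proofs also allow $A$ and $w$ to change between rounds, independently of $\alpha$. They therefore cover freezing and sleeping fixed share for finite-state learning experts, whose transitions have this form (Koolen and Van Erven, 2010). We assume that multiplying by $A$ takes $O(K)$ time. If it takes longer, that cost replaces $K$ in our time bounds.

**The Switching Method.** Let $J(\alpha)=1/(\pi\sqrt{\alpha(1-\alpha)})$. The loss of SM is $-\ln \mathrm{SM}(x_{1:t})$, where
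$$
\mathrm{SM}(x_{1:t})=\int_0^1P_\alpha(x_{1:t})J(\alpha)\,d\alpha .
$$
For $t\ge1$, $0\le k\le t$ and $\alpha\in[0,1]$, Willems et al. (1995) show that
$$
\int_0^1 a^k(1-a)^{t-k}J(a)\,da\ \ge\ \frac{\alpha^k(1-\alpha)^{t-k}}{2\sqrt t}.
$$
As $P_\alpha(x_{1:t})$ is a nonnegative combination of these monomials,
$$
\mathrm{SM}(x_{1:t})\ \ge\ \max_\alpha P_\alpha(x_{1:t})\big/(2\sqrt t).\tag{1}
$$

## 3 Fixed Share on a Window of Rates

Throughout this section, fix an integer $L\ge40$ and put
$$
\gamma=2^{-L},\qquad r=L+3,\qquad \rho=\frac1{1000L}.
$$

### 3.1 Polynomial Weights

A *window* is an interval $[\beta,\beta+\Delta/2]$ with $0<\Delta\le\rho\beta(1-\beta)$. We parametrise it by $\alpha=\beta+\Delta z$, with $z\in I=[0,\frac12]$.

For a power series $F$ in $z$, let $\|F\|$ and $\|F\|_2$ be the $\ell_1$ and $\ell_2$ norms of its coefficients, and let $[F]$ be its truncation to degree at most $r$. Then $\|FG\|\le\|F\|\|G\|$ and $\|[F]\|\le\|F\|$. Since $2^{-r-1}=\gamma/16$,
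$$
\big|F(z)-[F](z)\big|\le\tfrac{\gamma}{16}\,\|F-F(0)\|\qquad\text{for }|z|\le\tfrac12.\tag{2}
$$

For a vector $u$ of polynomials, $u(i)$ denotes its $i$th entry and $u\langle z\rangle$ denotes the real vector obtained by evaluating at $z$.

**Definition 1.** A vector $u$ of polynomials of degree at most $r$ is *flat* if its constant terms $a=u\langle0\rangle$ satisfy $\|u(i)-a(i)\|\le a(i)/10$ for every $i$.

We will store weights as $e^{\Lambda(z)}u\langle z\rangle$, with $u$ flat and $\Lambda$ a polynomial. The common factor $e^\Lambda$ may be sharply peaked. It records what has been learned about the rate.

### 3.2 A Block of Rounds

A *block* starts from a flat vector $u$ and lasts at most $h=\lceil L/\beta\rceil$ rounds. Note that $h\ge L$ and $L\le\beta h\le L+1$. We number its steps from zero and write $D$ for the likelihood matrix used in going from step $n$ to step $n+1$. We maintain
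$$
\begin{aligned}
v_0&=u,& v_{n+1}&=[M_{\beta+\Delta z}Dv_n],\\
d_0&=u,& d_{n+1}&=M_\beta Dd_n,\\
y_0&=u\langle0\rangle,& y_{n+1}&=M_{2\beta/(1+\beta)}Dy_n .
\end{aligned}
$$
Thus $v_n$ runs fixed share at all rates in the window, and $y_n$ runs it at one higher rate. The vector $d_n$ uses the single rate $\beta$, so its dependence on $z$ is inherited entirely from earlier blocks.

Both $v_n$ and $d_n$ have the same vector $a_n$ of constant terms. Assuming $|a_n|>0$, which we verify in Section 4.3, define
$$
g_n=\frac{|d_n|}{|a_n|},\qquad s_n(i)=\frac{\|d_n(i)-a_n(i)g_n\|_2^2}{a_n(i)} .
$$
If $a_n(i)=0$ then $d_n(i)=0$, and we use the convention $0/0=0$. The polynomial $g_n$ is the average inherited dependence on $z$, and $s_n(i)$ measures how far expert $i$ is from that average.

Our weights are
$$
q_n=v_n+\gamma y_n+\gamma e^{\beta n}s_n,\qquad m_n=q_n\langle0\rangle=a_n+\gamma y_n+\gamma e^{\beta n}s_n .
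$$
The last two terms are the side bets. They are nonnegative and constant in $z$.

### 3.3 Bounds for One Block

We first show that the bets need no new weight during the block, despite the growing factor $e^{\beta n}$.

**Lemma 1.** For $n<h$ and $z\in I$, we have $|q_{n+1}\langle z\rangle|\le|Dq_n\langle z\rangle|$.

*Proof.* The transitions preserve sums, and $|Dv_n|$ has degree at most $r$. Hence $|v_{n+1}|=|Dv_n|$ and $|y_{n+1}|=|Dy_n|$. As $e^\beta(1-\beta)\le1$, it suffices to prove $|s_{n+1}|\le(1-\beta)|Ds_n|$.

Put $a'=Da_n$ and $\xi=Dd_n-a'g_{n+1}$. The polynomial $g_{n+1}=|Dd_n|/|a'|$ is the $a'$-weighted mean of the polynomials $d_n(i)/a_n(i)$. A weighted mean minimises the weighted sum of squared distances, so comparison with $g_n$ gives
$$
\sum_i\frac{\|\xi(i)\|_2^2}{a'(i)}\le|Ds_n|.
$$
The entries of $\xi$ sum to zero. Therefore $d_{n+1}-a_{n+1}g_{n+1}=M_\beta\xi=(1-\beta)A\xi$, while $a_{n+1}\ge(1-\beta)Aa'$. It follows that
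$$
|s_{n+1}|\le(1-\beta)\sum_i\frac{\|(A\xi)(i)\|_2^2}{(Aa')(i)}\le(1-\beta)\sum_i\frac{\|\xi(i)\|_2^2}{a'(i)}.
$$
The last step applies Cauchy–Schwarz in each row and uses that the columns of $A$ sum to one. ∎

Next we compare with exact fixed share. Let $v_n^*$ follow the recursion for $v_n$ without truncation, so that $v_n=[v_n^*]$.

**Lemma 2.** For $n\le h$, every expert $i$ and every $z\in I$, we have $\|g_n-1\|\le0.1$ and
$$\|v_n^*(i)-d_n(i)\|\le0.01\,m_n(i),\tag{3}$$
$$\|q_n(i)-m_n(i)\|\le0.11\,m_n(i),\tag{4}$$
$$v_n^*\langle z\rangle\le e^\gamma q_n\langle z\rangle,\tag{5}$$
$$q_0\langle z\rangle\le e^{2\gamma}u\langle z\rangle.\tag{6}$$

*Proof.* Expand the matrix products into paths ending in $i$. A path specifies a starting expert and, for each step, the next expert and whether the reset term was used. Let $c\ge0$ be the path's contribution to $a_n(i)$ and $N$ its number of resets. For its starting expert $i_0$, put $\phi=u(i_0)/a_0(i_0)$; paths with $a_0(i_0)=0$ can be ignored. By flatness, $\|\phi-1\|\le0.1$. Summing over paths,
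$$
a_n(i)=\sum c,\quad d_n(i)=\sum c\phi,\quad v_n^*(i)=\sum c\phi R,\quad y_n(i)=\sum \frac{c\,2^N}{(1+\beta)^{n}},
$$
where
$$
R=\Big(1+\frac{\Delta z}\beta\Big)^{N}\Big(1-\frac{\Delta z}{1-\beta}\Big)^{n-N}.
$$
In particular $\|d_n(i)-a_n(i)\|\le0.1a_n(i)$, which gives $\|g_n-1\|\le0.1$.

The definition of a window and $\beta n\le 2L$ imply $\|R-1\|\le e^{\rho(N+2L)}-1$. There are two cases.

- If $N\le4L$, then $\|\phi(R-1)\|\le1.1(e^{0.006}-1)<0.01$.
- If $N>4L$, then $\|\phi(R-1)\|\le2\cdot2^{N-4L}\le0.01\cdot2^{N-3L}$.

Since $(1+\beta)^n\le e^{L+1}\le4^L$, in both cases
$$
\|\phi(R-1)\|\le0.01\big(1+\gamma2^N(1+\beta)^{-n}\big).
$$
Multiplying by $c$ and summing proves (3).

Now $q_n-m_n=[v_n^*-d_n]+(d_n-a_n)$, which proves (4). Thus $q_n\langle z\rangle\ge0.89m_n$. Applying (2) to $v_n^*-d_n$ gives $v_n^*\langle z\rangle\le v_n\langle z\rangle+\gamma m_n/1600$. Together with $v_n\langle z\rangle\le q_n\langle z\rangle$, this proves (5).

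Finally, $s_0\le0.04a_0$. Hence $q_0-u\le1.04\gamma a_0$, while $u\langle z\rangle\ge0.9a_0$. This proves (6). ∎

Inequality (4) is slightly weaker than flatness, and this loss must not accumulate over blocks. The second bet prevents that.

**Lemma 3.** Let $G=(1+g_h)/2$. Then $u'=[q_h/G]$ is flat and $\|\ln G\|\le0.06$. Moreover, for $z\in I$,
$$
e^{-\gamma}q_h\langle z\rangle\ \le\ e^{[\ln G](z)}u'\langle z\rangle\ \le\ e^{\gamma}q_h\langle z\rangle .
$$

*Proof.* Fix an expert and omit the indices $i$ and $h$. Since $L\ge40$, the coefficient $\Gamma=\gamma e^{\beta h}$ satisfies $\Gamma\ge(e/2)^L\ge2500(r+1)$. Therefore
$$
\|d-ag\|\le\sqrt{(r+1)\,as}\le\frac{\sqrt{r+1}}{2\sqrt\Gamma}\,(a+\Gamma s)\le0.01m .
$$
With (3), this gives $\|v-ag\|\le0.02m$. Write $b=m-a\ge0$, so that $q=v+b$. Then
$$
q-mG=(v-ag)+\tfrac12(a-b)(g-1),
$$
and hence $\|q-mG\|\le0.07m$.

We have $G(0)=1$ and $\|G-1\|\le0.05$, so $\|1/G\|\le1/0.95$ and $\|\ln G\|\le-\ln0.95\le0.06$. It follows that $q/G$ has constant term $m$ and $\|q/G-m\|\le0.1m$. Its truncation is therefore flat.

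On $I$ we have $q/G\ge0.9m$. By (2), truncation changes $q/G$ by at most $\gamma m/160$ and changes $\ln G$ by at most $\gamma/16$. This proves the last claim. ∎

## 4 Fixed Share for All Rates

### 4.1 Main Result: Construction of the Weights

Fix $\varepsilon\in(0,1]$. We begin with $L=L_1=40+2\lceil\log_2(1/\varepsilon)\rceil$. The *phase* with parameter $L$ ends after round $2^{L/2}$, and then $L$ is doubled. In round $t$ we thus have $L=O(\ln(3t/\varepsilon))$. If $\gamma_t$ is the value of $\gamma$ in round $t$, then
$$
\sigma:=\sum_{t\ge1}\gamma_t\ \le\ \sum_{\text{phases}}2^{-L/2}\ \le\ 2^{-19}\varepsilon.\tag{7}
$$

**Windows and Tails.** For $k=1,\ldots,L-1$, cut $[2^{-k-1},2^{-k}]$ and its mirror image about $\frac12$ into $4000L$ equal pieces each. These pieces are windows, because $\Delta=2^{-k-1}/(2000L)$ and $\beta(1-\beta)\ge2^{-k-2}$. Each of the $O(L^2)$ windows stores a polynomial $\Lambda$ of degree at most $r$ and runs its own blocks.

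The remaining *tails* are $[0,\gamma]$ and $[1-\gamma,1]$. Each stores one real vector $F$, initially $w$. The left tail updates $F\leftarrow M_\gamma D_tF$, and the right tail updates $F\leftarrow M_{1-\gamma}D_tF$.

**Starting a Block.** There are three ways to start a block.

1. *Opening.* A new window sets $u=F$ and $\Lambda=[\ln J(\beta+\Delta z)]$. Initially $F=w$. When $L$ doubles, the new windows lie in the old tails, and $F$ is the current vector of that tail. The smaller tails keep their vectors.
2. *Renewal.* After $h$ rounds, a window sets $u\leftarrow[q_h/G]$ and $\Lambda\leftarrow\Lambda+[\ln G]$, as in Lemma 3.
3. *Halving.* When $L$ doubles, each old window ends its block and splits in two. The halves substitute $c+z/2$ for $z$ in $\Lambda$ and in the current $q_n$, with $c=0$ and $c=\frac14$ respectively. The results are their new $\Lambda$ and $u$. This replaces any renewal due in the same round.

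For a rate $\alpha\in(0,1)$, define the weight vector at the start of round $t$ by
$$
H_t(\alpha)=\begin{cases}e^{\Lambda(z)}q_n\langle z\rangle&\text{if }\alpha=\beta+\Delta z\text{ lies in a window},\\ J(\alpha)F&\text{if }\alpha\text{ lies in a tail}.\end{cases}
$$
At a shared endpoint, the bounds below hold for either choice.

**Lemma 4.** Every block starts from a flat $u$. At that moment, $e^{\Lambda(z)}u\langle z\rangle$ is entrywise within a factor $e^{\pm\gamma}$ of the vector it replaces, which is $J(\alpha)F$ or the old value of $e^\Lambda q_n$ at the same rate. Also, $\|\Lambda-\Lambda(0)\|\le2^L$ at all times.

*Proof.* On opening, $u$ is constant and so is flat. The nonconstant part of $\ln J(\beta+\Delta z)$ is
$$
-\tfrac12\ln(1+\Delta z/\beta)-\tfrac12\ln\big(1-\Delta z/(1-\beta)\big).
$$
Its norm is at most $-\ln(1-\rho)<1$, so (2) gives the required accuracy. Renewal is covered by Lemma 3.

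Halving leaves the weights unchanged. For $j\ge1$ we have $\|(c+z/2)^j\|\le\frac34$. By (4), the new $u(i)$ has constant term at least $0.89m_n(i)$ and nonconstant part of norm at most $0.0825m_n(i)$. It is therefore flat.

Finally, $\|\Lambda-\Lambda(0)\|$ starts below 1, increases by at most $0.06$ per renewal, and does not increase on halving. In round $t$ it is at most $t\le2^L$. ∎

### 4.2 Prediction Algorithm

We would like to predict with weights proportional to $Q_t=\int_0^1H_t(\alpha)\,d\alpha$. For each window this requires only the moments of $e^\Lambda$ of orders $0,\ldots,r$, which stay fixed during a block.

**Lemma 5.** Let $\Lambda$ have degree at most $r$, with $\|\Lambda-\Lambda(0)\|\le2^L$. In time $O(L^6)$ and memory $O(L^3)$ we can compute the moments $\int_Iz^j\nu(z)\,dz$, for $0\le j\le r$, of a function $\nu$ satisfying
$$
\int_I|\nu-e^\Lambda|\le\gamma\int_Ie^\Lambda .
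$$

*Proof.* We bisect $I$ level by level. For an interval with centre $c$ and length $\ell$, write $\Lambda(c+\ell y)=\Lambda(c)+E(y)$. The interval corresponds to $|y|\le\frac12$. Let $B$ be the largest value of $\Lambda$ at the centres on the current level. Treat each interval as follows.

- If $\Lambda(c)+\|E\|\le B-2L$, set $\nu=0$ on it.
- Otherwise, if $\|E\|\le1$, set $\nu(c+\ell y)=e^{\Lambda(c)}[e^E](y)$.
- Otherwise, bisect it.

*Accuracy.* In the second case, (2) bounds the relative error by $\frac\gamma{16}(e-1)e^{1/2}<\gamma/2$. For the first case, let $\Lambda^*=\max_I\Lambda$. Since $\Lambda$ is $2^L$-Lipschitz on $I$, we have $\int_Ie^\Lambda\ge2^{-L}e^{\Lambda^*}/6$. The discarded intervals have total mass at most $e^{\Lambda^*-2L}$, which is less than $\frac\gamma2\int_Ie^\Lambda$.

*Depth.* All intervals satisfy $c+\ell\le\frac34$. As $j(3/4)^{j-1}\le2$, we get $\|E\|\le2^{L+1}\ell$. There are thus at most $L+1$ levels.

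*Width.* On a given level put $P=B+1-\Lambda$. A bisected interval satisfies
$$
1\le P(c)<\|E\|+2L+1<(2L+2)\|E\|.
$$
Let $C=2r(2L+2)$. If every complex root of $P$ were at distance at least $C\ell$ from $c$, then factorising $P(c+\ell y)$ would give
$$
\|E\|\le P(c)\big((1+1/C)^r-1\big)\le P(c)/(2L+2),
$$
a contradiction. So each bisected centre is within $C\ell$ of one of at most $r$ roots. The centres are at least $\ell$ apart, so at most $r(2C+1)=O(L^3)$ intervals are bisected per level.

We visit $O(L^4)$ intervals in total. On each, computing $E$, $[e^E]$ and the moments takes $O(r^2)$ operations. It suffices to store the centres of two consecutive levels. ∎

**Algorithm 1.** Set $L=L_1$, initialise the tails and open all windows. Whenever a block starts, compute its moments by Lemma 5. In each round $t$:

1. Using the stored moments, compute
$$
\hat Q_t=\frac{2\sqrt\gamma}{\pi}\sum_{\text{tails}}F+\sum_{\text{windows}}\Delta\int_I\nu(z)\,q_n\langle z\rangle\,dz .
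$$
2. Predict with $\hat w_t=\hat Q_t/|\hat Q_t|$ and observe $p_t$.
3. Update the tails, and advance every block by one step.
4. If $t=2^{L/2}$, double $L$, halve the old windows and open the new ones. Otherwise renew each window whose block has lasted $h$ rounds.

### 4.3 Loss Bound

**Theorem 1.** For every sequence and every $t\ge1$, the cumulative loss $\hat\ell_t$ of Algorithm 1 satisfies
$$
\hat\ell_t\ \le\ -\ln\mathrm{SM}(x_{1:t})+\varepsilon\ \le\ \min_{\alpha\in[0,1]}\big(-\ln P_\alpha(x_{1:t})\big)+\tfrac12\ln t+\ln2+\varepsilon .
$$
With $\lambda=\ln(3t/\varepsilon)$, the first $t$ rounds take $O\big((t+\lambda)(K\lambda^3+\lambda^7)\big)$ operations and memory for $O(K\lambda^3)$ numbers.

*Proof.* The second inequality is (1). For the first, we establish three properties of $Q_t$.

*Little weight is created.* A tail update creates no weight, and by Lemma 1 neither does a step within a block. By Lemma 4 and (6), starting a block multiplies the weights by at most $e^{3\gamma}$. For each rate this happens at most once per round. Integrating over $\alpha$ gives
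$$
|Q_1|\le e^{3\gamma_1},\qquad |Q_{t+1}|\le e^{3\gamma_t}|D_tQ_t|.\tag{8}
$$

*Every rate is dominated.* Fix $\alpha\in(0,1)$. Suppose that $J(\alpha)f^\alpha_{t_0}\le Ce^{\Lambda(z)}u\langle z\rangle$ when a block starts in round $t_0$. The matrices $M_\alpha D$ are nonnegative, so (5) gives
$$
J(\alpha)f^\alpha_{t_0+n}\le Ce^{\Lambda(z)}v_n^*\langle z\rangle\le Ce^\gamma e^{\Lambda(z)}q_n\langle z\rangle .
$$
At $z=0$, the first inequality also shows that $|a_n|>0$, since the data have positive probability under $P_\beta$.

By Lemma 4, passing to the next block multiplies $C$ by at most $e^{2\gamma}$. While $\alpha$ lies in a tail, $M_\alpha$ is at most $(1-\gamma)^{-1}\le e^{2\gamma}$ times that tail's transition matrix. Leaving the tail costs a further factor $e^\gamma$. Thus round $s$ contributes at most $e^{3\gamma_s}$. The initial opening and the current unfinished block each contribute at most $e^\sigma$. Hence $J(\alpha)f_t^\alpha\le e^{5\sigma}H_t(\alpha)$ for all $t$, and so
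$$
|Q_{t+1}|\ge e^{-5\sigma}\,\mathrm{SM}(x_{1:t}).\tag{9}
$$

*The computed weights are accurate.* By (4), $0.89m_n\le q_n\langle z\rangle\le1.11m_n$ on $I$. Lemma 5 therefore gives each window's contribution to $Q_t$ with entrywise relative error at most $1.25\gamma$. The prior mass of a tail is $\frac2\pi\arcsin\sqrt\gamma$, which $2\sqrt\gamma/\pi$ approximates with relative error at most $\gamma$. It follows that
$$
\hat w_t\ge e^{-3\gamma_t}Q_t/|Q_t|.\tag{10}
$$

Combining (8), (9) and (10),
$$
e^{-\hat\ell_t}\ \ge\ e^{-3\sigma}\prod_{s=1}^t\frac{|D_sQ_s|}{|Q_s|}\ \ge\ e^{-6\sigma}\frac{|Q_{t+1}|}{|Q_1|}\ \ge\ e^{-14\sigma}\,\mathrm{SM}(x_{1:t}).
$$
By (7), $14\sigma\le\varepsilon$, which proves the loss bound.

Each of the $O(L^2)$ windows stores $O(KL)$ numbers and takes $O(KL)$ operations per step. Starting a block takes $O(KL^2+L^6)$ operations, and renewals of a window are at least $L$ rounds apart. This gives amortised cost $O(KL^3+L^7)$ per round. Starting a phase costs $O(KL^4+L^8)$. As $L$ doubles between phases, these costs sum to $O(K\lambda^4+\lambda^8)$. ∎

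## 5 Approximating the Switching Method Needs More Memory

Theorem 1 allows the algorithm to do better than SM. We now show that a small state cannot follow the loss of SM in both directions.

A memory lower bound for real numbers must exclude packing the whole history into one number. We do this by requiring continuous dependence on the data. For a positive prior $w$, the vectors and polynomials stored by Algorithm 1 have this property, and its moments can be recomputed from them.

**Theorem 2.** For ordinary fixed share and all sufficiently large $T$, there are a positive prior $w$ on four experts and a time $t_0<T$ with the following property. Suppose that $p_1,\ldots,p_{t_0}$ are summarised by $S$ bits, or by $S$ real numbers that depend continuously on them. If the summary and $p_{t_0+1},\ldots,p_T$ always determine $-\ln\mathrm{SM}(x_{1:T})$ to within 1, then $S=\Omega(\sqrt T)$.

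*Proof.* We encode many independent values in the likelihood as a function of the rate. A suitable continuation can then recover any one of them. Put
$$
n=\lfloor\sqrt{T/2000}\rfloor,\qquad N=\lfloor n/30\rfloor,\qquad\theta=\ln\frac\alpha{1-\alpha},
$$
and let $w=(\tau,\tau,\tau,1-3\tau)$ for a small $\tau>0$.

*The gadget.* In a *separator* round, expert 4 has likelihood 1 and the others have likelihood 0. A gadget with parameter $\eta$ occupies $n+1$ rounds, numbered $0,\ldots,n$, between two separators.

- Expert 4 has likelihood 0 throughout.
- Expert 3 has likelihood $\sqrt\tau$ in round 0, likelihood $1/\sqrt\tau$ in round $n$, and likelihood 1 in between.
- Experts 1 and 2 take turns being active. The active one has likelihood 1 in round 0 and $e^{-\eta}/\tau$ afterwards. The other has likelihood 0.

Entering and leaving the gadget contribute $\tau(1-3\tau)\alpha^2$. Apart from this factor, a path carries $\tau$ for each move from an active expert to expert 3, $\tau^{1/2}$ for starting at expert 3, and $\tau^{-1/2}$ for ending there. As $\tau\to0$, only two paths survive: the one that stays at expert 3 and the one that always follows the active expert. After division by $\tau$, the gadget's contribution tends to
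$$
\alpha^2(1-\alpha)^n\big(1+e^{n(\theta-\eta)}\big).
$$

*The sequence.* Let $\kappa\in[0,100]^N$ and $\theta_j=30j/n\in(0,1]$ for $j=1,\ldots,N$. For each $j$ use two gadgets with parameters $\theta_j\pm b_j/n$, where $b_j\ge0$ and $\cosh b_j=1+2\kappa_j$. With $x=n(\theta-\theta_j)$,
$$
(1+e^{x-b_j})(1+e^{x+b_j})=(1+e^x)^2\big(1+\kappa_j\operatorname{sech}^2(x/2)\big).
$$
With shared separators, this prefix has length $t_0=1+2N(n+2)\le n^2$. It depends continuously on $\kappa$.

In each remaining round, one of experts 1 and 2 has likelihood 1 and all other experts have likelihood 0. Let these rounds force $k$ changes of expert, counting the initial move from expert 4. Any $k\in\{1,\ldots,T-t_0\}$ is possible. As $\tau\to0$, uniformly in $\kappa$ and $k$,
$$
\frac{\pi\,\mathrm{SM}(x_{1:T})}{\tau^{2N+k}}\longrightarrow\int_{\mathbb R}e^{U_k(\theta)}V_\kappa(\theta)\,d\theta,\tag{11}
$$
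where
$$
\begin{aligned}
U_k(\theta)&=(k+4N+\tfrac12)\theta-T\ln(1+e^\theta)+2\sum_j\ln\big(1+e^{n(\theta-\theta_j)}\big),\\
V_\kappa(\theta)&=\prod_j\Big(1+\kappa_j\operatorname{sech}^2\tfrac{n(\theta-\theta_j)}2\Big).
\end{aligned}
$$
Uniformity holds because the left side of (11) is a polynomial in $\sqrt\tau$ whose coefficients are continuous in $\kappa$.

*Recovering a coordinate.* The second derivative of $\ln(1+e^x)$ lies between $e^{-|x|}/4$ and $e^{-|x|}$. Also $\sum_je^{-n|\theta-\theta_j|}\le3e^{1-|\theta|}$. Therefore
$$
U_k''(\theta)\le-(T/4-6en^2)e^{-|\theta|}\le-\tfrac T8e^{-|\theta|}.
$$
So $U_k$ is concave, and $U_k''\le-T/60$ on $[-2,2]$.

Fix $j$. The quantity $k-U_k'(\theta_j)$ does not depend on $k$ and lies between $T/2-n^2$ and $0.74T$. We can therefore choose an admissible $k$, independently of $\kappa$, with $|U_k'(\theta_j)|\le1$. For $\theta\ge\theta_j+\frac1{2n}$, concavity gives
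$$
U_k\big(\theta+\tfrac1{2n}\big)-U_k(\theta)\le\frac1{2n}-\frac{T}{240n^2}<-7 .
$$
The symmetric bound holds to the left of $\theta_j$. Integrating, the probability density proportional to $e^{U_k}$ has mass at most $2e^{-7}<0.002$ outside $[\theta_j-\frac1n,\theta_j+\frac1n]$.

Since $\operatorname{sech}^2(x/2)\le4e^{-|x|}$, at any $\theta$ the factors of $V_\kappa$ other than the one with the nearest centre have product at most $1.01$. In particular $V_\kappa\le103$. The mean of $V_\kappa$ under this density is thus at most $1.3$ if $\kappa_j=0$. If $\kappa_j=100$, it is at least $0.998(1+100\operatorname{sech}^2\frac12)>78$.

By (11), for sufficiently small $\tau$, two prefixes with $\kappa_j=0$ and $\kappa'_j=100$ have a common continuation on which the losses of SM differ by more than 3. Their summaries must differ.

*Counting.* The $2^N$ vertices of the cube have different summaries, so at least $N$ bits are needed. For a continuous summary in $\mathbb R^S$ with $S<N$, the Borsuk–Ulam theorem gives two antipodal points on the boundary of the cube with the same summary. In some coordinate these points take the values 0 and 100, a contradiction. In both cases $S\ge N=\Omega(\sqrt T)$. ∎

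## 6 Conclusion

The switching rate of fixed share can be learned with optimal regret, up to an additive constant, at polylogarithmic overhead in both time and memory. The same holds for the reset rate of any finite hidden Markov model. The $\sqrt T$ cost of earlier methods is unavoidable for approximating the Bayesian loss, but it is not needed for predicting at least as well as the Bayesian mixture.

### 6.1 Discussion and Future Work

**Constants and Precision.** Our improvement is asymptotic. The constants were chosen to keep the proofs short, and with these values a grid is faster at practical sample sizes. We have counted operations on real numbers and have not analysed rounding errors.

**The Remaining Logarithms.** The factor $\log^3T$ comes from the number of scales of $\alpha$, the number of windows per scale, and the degree of the polynomials. We do not know whether regret $\frac12\ln T+O(1)$ is possible in $O(K)$ time per round.

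**Other Parameters.** Lemma 1 uses only the reset term in the transition matrix. Lemma 2 also uses that the parameter has little effect over the time it takes to forget. It would be interesting to learn parameters without the second property, such as the entries of $A$ when resets are rare.
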